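\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz}
\usepackage[round,authoryear]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mc}{\overline{\mathcal{M}}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\title{Edge Removal and Universality of Singularities in Bow-Free Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

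\begin{document}
\maketitle

\begin{abstract}
In a linear structural equation model on a simple (bow-free) acyclic mixed graph, removing the directed edges gives one constraint for each pair of non-adjacent vertices. These constraints describe the model away from a hypersurface. We determine what can happen on that hypersurface. Up to a smooth factor and an analytic change of coordinates, the singularities that the Zariski closures of these models have at positive definite matrices are exactly those that equidimensional algebraic sets defined over $\Q$ have at real points. The construction also gives worst-case lower bounds for the problem of finding all constraints of a simple graph. The vanishing ideal can require generators of degree doubly exponential in the number of vertices. It is NP-hard to decide whether a positive definite matrix satisfies all constraints. Unless the polynomial hierarchy collapses, nested determinants of polynomial size cannot always describe the model. Finally, the usual chi-square test of fit can have asymptotic size arbitrarily close to one.
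\end{abstract}

\section{Introduction}

A causal diagram can be tested against observational data only through the constraints that it places on their distribution. If every variable is observed, these constraints are conditional independences. Hidden variables create further constraints \citep{robins,verma}, and for linear \emph{structural equation models} (SEMs) no general description of them is known.

\citet{yao22} approached this problem through edge interventions. They remove the edges of the graph one at a time, update the covariance matrix after each removal, and read the constraints off the entries that must vanish at the end. Their main results concern coefficients that are identified by regression, and they point to simple graphs as a class in which the coefficients remain generically identifiable. In this paper, we show that the step from regression to generic identifiability changes the problem completely. A single coefficient whose denominator can vanish is enough to produce every singularity that a linear SEM could possibly have.

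\subsection{Linear Structural Equation Models}

Let $G=(V,\mathcal D,\mathcal B)$ be an \emph{acyclic directed mixed graph} (ADMG), with directed edges $\mathcal D$ and bidirected edges $\mathcal B$. Its linear SEM is $X=\Lambda^TX+\epsilon$ with $\epsilon\sim N(0,\Omega)$, where $\Lambda$ is supported on $\mathcal D$, and $\Omega$ is positive definite and supported on $\mathcal B$ and the diagonal. We write $\M(G)$ for the set of resulting covariance matrices
\begin{equation}\label{eq:phi}
\Sigma=\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},
\end{equation}
and $\Mc(G)$ for its Euclidean closure in the positive definite cone. A \emph{constraint} is a polynomial that vanishes on $\M(G)$. The constraints form an ideal $\II(G)\subset\C[\Sigma]$, and their common zeros among the complex symmetric matrices form the variety $\VV(G)$.

\subsection{Constraints and Edge Removal}

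The graph is \emph{simple}, or bow-free, if no two vertices are joined by more than one edge. For a simple graph, $\Lambda$ is generically a rational function of $\Sigma$ \citep{brito,fdd}. Removing every directed edge turns $\Sigma$ into $(I-\Lambda)^T\Sigma(I-\Lambda)$, and each non-adjacent pair gives an entry that must vanish. These equations describe the model wherever their denominators are non-zero \citep{vom,yao19}.

\begin{ex}\label{ex:block}
Take the directed edges $z\to c$ and $u\to u'\to c\to b$, and the bidirected edges $u\leftrightarrow c$, $u\leftrightarrow b$ and $u'\leftrightarrow b$. The two edges into $c$ are identified by regressing $X_c$ on $X_z,X_u,X_{u'}$. Removing them recovers $\epsilon_c$, and hence $s=\Cov(\epsilon_c,X_c)$ and $t=\Cov(\epsilon_c,X_b)$. The coefficient $\lambda$ of $c\to b$ satisfies
\[
(t,\sigma_{zb})=\lambda\,(s,\sigma_{zc}),
\]
which gives the constraint $t\sigma_{zc}=s\sigma_{zb}$. The denominator in $\lambda=t/s$ is $s=\omega_{cc}+\omega_{uc}\lambda_{uu'}\lambda_{u'c}$. Unlike the denominator of a regression coefficient, it can vanish at a positive definite matrix.
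\end{ex}

Much work has gone into descriptions that remain exact at such matrices. Trek separation finds the vanishing minors \citep{std}. \citet{drw} introduced nested determinants, and proved that they describe the model exactly for globally identifiable graphs in which all vertices but the last are ancestral. \citet{vod} gave determinantal equations that are exact on the positive definite cone for ancestral graphs. For simple graphs, their equations can have spurious positive definite solutions, though not near the identity matrix. This suffices to decide in randomised polynomial time whether two simple graphs have the same constraints \citep{vo24}. \citet{bs} express the ideal of a birationally parametrised model as a saturation of explicit equations. None of these results says how complicated an exact description for a simple graph has to be.

\subsection{Singularities}

The same matrices cause trouble for inference. \citet{dfs} exhibit a simple graph on five vertices whose model has a singular point, at which the likelihood ratio test is conservative in simulations. In general, the limit law of that test is governed by the tangent cone of the model \citep{chernoff,drton09}.

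Our main result lists all the singularities that occur. An algebraic set $Z\subseteq\C^m$ is \emph{defined over $\Q$} if it is the zero set of polynomials with rational coefficients, and \emph{equidimensional} if its irreducible components have the same dimension. Its \emph{central locus} $Z_{\rm cen}$ is the Euclidean closure of the set of its real smooth points.

\begin{thm}\label{thm:main}
Let $Z\subsetneq\C^m$ be a non-empty equidimensional algebraic set defined over $\Q$. There are a simple ADMG $G$, integers $N,k$, and a polynomial map $\iota$ from $\R^m$ to the positive definite matrices with the following property. For every $x\in\R^m$, there are holomorphic coordinates on a neighbourhood of $\iota(x)$ that send $\iota(x)$ to $(x,0,0)\in\C^m\times\C^N\times\C^k$, that are real exactly at the real matrices, and in which, locally,
\[
\VV(G)=Z\times\C^N\times\{0\},\qquad \Mc(G)=Z_{\rm cen}\times\R^N\times\{0\}.
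\]
\end{thm}

For any ADMG, $\VV(G)$ is itself irreducible and defined over $\Q$. So the list is complete, and allowing bows adds nothing to it. In particular, the variety of a simple graph can fail to be normal or Cohen--Macaulay at a positive definite matrix, and can have any number of branches there.

The graph has size linear in the length of a program for the polynomials involved. This gives the following worst-case results for simple graphs.
\begin{itemize}
\item Generating $\II(G)$ can require degree $2^{2^{\Omega(|V|)}}$, even locally at a point of $\M(G)$ (Theorem \ref{thm:degree}).
\item Deciding whether a positive definite matrix lies in $\VV(G)$ is NP-hard. Unless the polynomial hierarchy collapses, the constraints that have programs of polynomial size do not always cut out the positive definite part of $\VV(G)$ (Theorem \ref{thm:np}).
\item The chi-square likelihood ratio test can have asymptotic size arbitrarily close to one (Theorem \ref{thm:size}).
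\end{itemize}

Statements like Theorem \ref{thm:main} are known as Murphy's laws \citep{vakil}, and go back to \citet{mnev}. As is usual, we do arithmetic with von Staudt's configurations of points and lines; see \citet{leevakil}. \citet{boege} used these configurations for Gaussian models defined by arbitrary lists of conditional independence and dependence statements. \citet{dorfler} encoded quadratic systems in the fibres of $\phi_G$, for graphs with bows.

In our setting the parameters are free, so no incidence can be imposed on them, and $\VV(G)$ is a rational variety. We get round the first obstacle by making the model record the failure of every incidence, multiplied by one common edge coefficient. We get round the second with the form of Newton's method due to \citet{tougeron}.

\subsection{Outline of the paper}

Section \ref{sec:prelim} fixes notation. In Section \ref{sec:edge}, we construct the graph and reduce its model to equations in one edge coefficient. In Section \ref{sec:sing}, we prove Theorem \ref{thm:main}, and in Section \ref{sec:lim} we discuss its limitations. Section \ref{sec:use} contains the applications to constraints and to testing.

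\section{Preliminaries}\label{sec:prelim}

\subsection{Models and Varieties}

Let $K$ be $\R$ or $\C$. We write $\M_K(G)$ for the image of \eqref{eq:phi} when $\Lambda$ and the symmetric matrix $\Omega$ have entries in $K$, with no positivity condition. Thus $\Sigma\in\M_K(G)$ if and only if some $\Lambda$ over $K$, supported on $\mathcal D$, satisfies
\begin{equation}\label{eq:remove}
[(I-\Lambda)^T\Sigma(I-\Lambda)]_{vv'}=0\qquad\text{whenever $v\ne v'$ and $v\leftrightarrow v'\notin\mathcal B$.}
\end{equation}
As $\Sigma$ and $\Omega$ are congruent, $\M(G)$ is the positive definite part of $\M_\R(G)$. The real parameters with $\Omega$ positive definite are Zariski dense among the complex ones, so $\VV(G)$ is the Zariski closure of $\M_\C(G)$. It is also the Euclidean closure, since the two closures agree for constructible sets. For a simple graph, generic identifiability shows that the codimension of $\VV(G)$ is the number $\df(G)$ of non-adjacent pairs.

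A system of \emph{coordinates} on a Zariski open set is an isomorphism, defined over $\Q$, onto a product of copies of $\C$ and $\C^*=\C\setminus\{0\}$. It matches real points with real points. We obtain new coordinates if we multiply one $\C$-valued coordinate by a Laurent monomial in the $\C^*$-valued ones, or add to it a regular function of the others.

We also use the following standard fact.
\begin{itemize}
\item[(R)] Near a real smooth point of a $d$-dimensional variety defined over $\R$, the real points form a $d$-dimensional manifold. No non-empty open part of this manifold lies in an algebraic set of dimension less than $d$.
\end{itemize}

\subsection{Programs}

A \emph{program} for $f=(f_0,\dots,f_n)$ is a sequence of \emph{values} that starts with $0,1,x_1,\dots,x_m$. Each later value is produced by a \emph{step} $t=t't''+t'''$ from earlier values. Each $f_i$ is specified as the difference of the values in two different positions. The \emph{size} $L$ is the number of values plus $n+1$.

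Any straight-line computation with $+,-,\times$ from $1$ and the variables takes this form at the cost of a constant factor, by storing each result as a difference of two values. In particular, every list of integer polynomials has a program.

\section{Reduction to a Single Edge}\label{sec:edge}

Throughout this section, we fix a program of size $L$ for $f=(f_0,\dots,f_n)$.

\subsection{Points and Lines}

An \emph{incidence system} consists of vectors $\ell_i\in\C^3$ called lines, vectors $p_1,\dots,p_r\in\C^3$ called points, and a set $J$ of pairs $(i,j)$. Each vector has a prescribed support in $\{1,2,3\}$, and the entries in the supports are independent variables. The \emph{incidence forms} are the polynomials $\ell_i\cdot p_j=\sum_a\ell_{ia}p_{ja}$ for $(i,j)\in J$. We do not require them to vanish.

\begin{lem}\label{lem:staudt}
There is an incidence system with $O(L)$ vectors and pairs, and a Zariski open set of its entries with coordinates $(x,w,\mu)\in\C^m\times\C^{e'}\times(\C^*)^{e''}$, on which the incidence forms are monomials in $\mu$ times
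\[
w_1,\ \dots,\ w_{e'},\ F_0(x,w),\ \dots,\ F_n(x,w).
\]
Here $F_i(x,0)=f_i(x)$. The $F_i$, and the entries of the vectors at $\mu=(1,\dots,1)$, are integer polynomials in $(x,w)$ of degree $2^{O(L)}$. If also $w=0$, each entry is, up to sign, a value of the program.
\end{lem}

\begin{proof}
Start with a point $\mathsf o$ whose three entries $\mu_1,\mu_2,\mu_3$ are required to be non-zero. Divide entry $a$ of every point by $\mu_a$, and multiply entry $a$ of every line by $\mu_a$. This preserves the incidence forms and makes $\mathsf o=(1,1,1)$. Every other vector has one distinguished entry, which we require to be non-zero. We include that entry in $\mu$ and divide the vector by it. This divides each form by a monomial in $\mu$.

The normalised vectors are listed below, with capital letters for lines. In the second column, a zero lies outside the support, the $1$ is the distinguished entry, and $\alpha,\alpha'$ are new variables for each vector. The vectors are introduced in the order of the program.
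\begin{center}
\begin{tabular}{llll}
\hline
 & Vector & Paired with & Value at $w=0$\\
\hline
At the start & $\mathsf H_0=(0,0,1)$ & & $(0,0,1)$\\
 & $\mathsf H_{x_i}=(-x_i,0,1)$ & & $(-x_i,0,1)$\\
 & $\mathsf H_1=(-\alpha,0,1)$ & $\mathsf o$ & $(-1,0,1)$\\
 & $\mathsf D=(0,1,-\alpha)$ & $\mathsf o$ & $(0,1,-1)$\\
 & $\mathsf W=(1,-\alpha,0)$ & $\mathsf o$ & $(1,-1,0)$\\
\hline
Once $\mathsf H_t$ is present & $\mathsf a_t=(1,0,\alpha)$ & $\mathsf H_t$ & $(1,0,t)$\\
 & $\mathsf b_t=(1,\alpha',\alpha)$ & $\mathsf H_t,\ \mathsf D$ & $(1,t,t)$\\
 & $\mathsf V_t=(-\alpha,1,0)$ & $\mathsf b_t$ & $(-t,1,0)$\\
 & $\mathsf c_t=(\alpha,1,\alpha')$ & $\mathsf W,\ \mathsf H_t$ & $(1,1,t)$\\
 & $\mathsf S_t=(0,-\alpha,1)$ & $\mathsf c_t$ & $(0,-t,1)$\\
 & $\mathsf d_t=(0,1,\alpha)$ & $\mathsf S_t$ & $(0,1,t)$\\
\hline
Step $t=t't''+t'''$ & $\mathsf L_t=(-\alpha,-\alpha',1)$ & $\mathsf a_{t'''},\ \mathsf d_{t''}$ & $(-t''',-t'',1)$\\
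 & $\mathsf e_t=(1,\alpha,\alpha')$ & $\mathsf V_{t'},\ \mathsf L_t$ & $(1,t',t)$\\
 & $\mathsf H_t=(-\alpha,0,1)$ & $\mathsf e_t$ & $(-t,0,1)$\\
\hline
Output $f_i=t-t'$ & $\mathsf g_i=(1,0,\alpha)$ & $\mathsf H_t$ & $(1,0,t)$\\
\hline
\end{tabular}
\end{center}
Let $w$ list the normalised forms of the pairs in the table. In each row, the first form is $\pm\alpha$ plus a polynomial in earlier variables. The second, if there is one, is $\pm\alpha'$ plus a polynomial in $\alpha$ and earlier variables. These polynomials have integer coefficients and degree at most two. Hence $(x,w)$ is a triangular change of the variables in the table, and its inverse has degree $2^{O(L)}$. Solving $w=0$ row by row gives the last column.

Finally, for each output $f_i=t-t'$, add the pair $(\mathsf H_{t'},\mathsf g_i)$ to $J$, and let $F_i$ be its normalised form. At $w=0$ it equals $t-t'=f_i(x)$.
\end{proof}

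\subsection{The Graph}

We now give each point a copy of the chain in Example \ref{ex:block}, and each line an instrument. One further chain, with index $0$, ties the others together.

\begin{dfn}\label{dfn:G}
For the incidence system of Lemma \ref{lem:staudt}, the graph $G$ has a vertex $z_i$ for each line, three vertices $h_1,h_2,h_3$, and vertices $u_j,u'_j,c_j,b_j$ for $0\le j\le r$. Its directed edges are
\begin{itemize}
\item $z_i\to h_a$, for $a$ in the support of $\ell_i$;
\item $h_a\to c_j$, for $j\ge1$ and $a$ in the support of $p_j$;
\item $u_j\to u'_j\to c_j\to b_j$, for all $j$.
\end{itemize}
Its bidirected edges are the $u_j\leftrightarrow c_j$, together with all pairs that meet $B=\{b_0,\dots,b_r\}$ except
\begin{equation}\label{eq:missing}
\{z_i,b_j\}\ \text{ for }(i,j)\in J,\qquad \{c_j,b_j\}\ \text{ for }j\ge0,\qquad \{b_0,b_j\}\ \text{ for }j\ge1.
\end{equation}
\end{dfn}

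\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=8mm,inner sep=0.3mm},>=stealth,x=17mm,y=15mm]
\node[rv] (u) at (0,0) {$u_j$}; \node[rv] (v) at (1,0) {$u'_j$};
\node[rv] (c) at (2,0) {$c_j$}; \node[rv] (b) at (3,0) {$b_j$};
\node[rv] (u0) at (0,-1.2) {$u_0$}; \node[rv] (v0) at (1,-1.2) {$u'_0$};
\node[rv] (c0) at (2,-1.2) {$c_0$}; \node[rv] (b0) at (3,-1.2) {$b_0$};
\node[rv] (h) at (2,1) {$h_a$}; \node[rv] (z) at (3,1) {$z_i$};
\foreach \s/\t in {u/v,v/c,c/b,u0/v0,v0/c0,c0/b0,z/h,h/c}
  \draw[->,very thick,blue] (\s)--(\t);
\draw[<->,very thick,red] (u) to[bend left=35] (c);
\draw[<->,very thick,red] (u0) to[bend left=35] (c0);
\draw[dotted,thick] (z)--(b); \draw[dotted,thick] (b)--(b0);
\end{tikzpicture}
\caption{Part of $G$, for $(i,j)\in J$. Dotted lines mark non-adjacent pairs that meet $B$. Bidirected edges that meet $B$ are not drawn.}
\end{figure}

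The graph is simple and acyclic, and has $O(L)$ vertices. Let $A=V\setminus B$, and note that no vertex of $B$ has a child. We first deal with the induced subgraph $G_A$, whose directed edges can all be removed by regression, as in \citet[Section 3]{yao22}.

Order $A$ by listing the $z_i$, $h_a$, $u_j$, $u'_j$ and $c_j$ in turn. A symmetric matrix $\Sigma_{AA}$ with non-zero leading principal minors has a unique factorisation
\begin{equation}\label{eq:chol}
\Sigma_{AA}=(I-\beta)^{-T}\diag(d)(I-\beta)^{-1},
\end{equation}
with $\beta$ strictly upper triangular and all $d_v\neq0$. The regression coefficients $\beta$ and residual variances $d$ are coordinates on the set of such matrices. Let $\zeta$ list the entries of $\beta$ at non-adjacent pairs, and let $\gamma_j=\beta_{u_jc_j}$.

\begin{lem}\label{lem:regress}
A matrix \eqref{eq:chol} over $K$ lies in $\M_K(G_A)$ if and only if $\zeta=0$. Its parameters are then unique. They are $\lambda_{vv'}=\beta_{vv'}$ on the directed edges,
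\[
\omega_{u_jc_j}=\gamma_jd_{u_j},\qquad \omega_{c_jc_j}=d_{c_j}+\gamma_j^2d_{u_j},
\]
and $\omega_{vv}=d_v$ at the other vertices.
\end{lem}

\begin{proof}
The matrices $\phi_{G_A}(\Lambda,\Omega)$ and $\Omega$ have the same leading principal minors. The admissible $\Omega$ for which these are non-zero are exactly the matrices $(I-C)^{-T}\diag(d)(I-C)^{-1}$, with all $d_v\ne0$ and $C$ supported on the pairs $(u_j,c_j)$. As $u_j$ has no parents, $\Lambda C=0$, and so $(I-\Lambda)(I-C)=I-\Lambda-C$. Thus $\phi_{G_A}(\Lambda,\Omega)$ is the matrix \eqref{eq:chol} with $\beta=\Lambda+C$. The result follows from the uniqueness of \eqref{eq:chol}.
\end{proof}

\subsection{Effect on Covariance}

\begin{thm}\label{thm:normal}
Let $G$ be the graph of Definition \ref{dfn:G}. There is a Zariski open set $\UU$ of symmetric matrices with coordinates
\[
(x,\xi,y,\eta,\zeta,\theta),\qquad x\in\C^m,\quad y=(y_0,\dots,y_n)\in\C^{n+1},\quad \xi,\eta\in\C^e,
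\]
where $\zeta$ is as above and $\theta$ ranges over a product of copies of $\C$ and $\C^*$, such that the following hold.
\begin{enumerate}
\item[(i)] A matrix of $\UU$ with entries in $K$ lies in $\M_K(G)$ if and only if
\[
\zeta=0\qquad\text{and}\qquad (y,\eta)=\lambda\,(f(x),\xi)\ \text{ for some }\lambda\in K.
\]
\item[(ii)] Let $\psi(x,\xi,y,\eta)$ be the matrix with $\zeta=0$ and $\theta=(1,\dots,1)$. Then $\psi$ is an integer polynomial map of degree $2^{O(L)}$, and it is positive definite at every real argument.
\item[(iii)] The entries of $\psi(x,0,y,0)$ are integer polynomials, of degree bounded by an absolute constant, in $y$ and the values of the program. These polynomials and $G$ can be written down in time polynomial in $L$.
\end{enumerate}
\end{thm}

\begin{proof}
We start from the coordinates $\beta$, $d$ and the entries of $\Sigma$ outside $\Sigma_{AA}$. Write $\ell_{ia}=\beta_{z_ih_a}$ and $p_{ja}=\beta_{h_ac_j}$ for $a$ in the respective supports. We change coordinates in four stages.

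\emph{Variances.} Let $S=\Sigma^\circ_{BB}-\Sigma_{BA}\Sigma_{AA}^{-1}\Sigma_{AB}$, where $\Sigma^\circ_{BB}$ is $\Sigma_{BB}$ with its diagonal set to zero. Replace $\sigma_{b_jb_j}$ by $\tau_j=\sigma_{b_jb_j}-\tr(S^2)$. Suppose $\Sigma$ is real and all $d_v$ and $\tau_j$ equal $1$. Then $\Sigma_{AA}$ is positive definite, and so is its Schur complement $S+(1+\tr(S^2))I$. Hence $\Sigma$ is positive definite.

\emph{Denominators.} Require $\gamma_j\ne0$ and $\beta_{u_ju'_j}\ne0$. Replace $\sigma_{c_jb_j}$ by $t_j$, and then $\beta_{u'_jc_j}$ by $s_j$, where
\[
t_j=\sigma_{c_jb_j}-\sum_{v\in\pa(c_j)}\beta_{vc_j}\sigma_{vb_j},\qquad
s_j=d_{c_j}+\gamma_j^2d_{u_j}+\gamma_jd_{u_j}\beta_{u_ju'_j}\beta_{u'_jc_j}.
\]
By Lemma \ref{lem:regress}, the equations \eqref{eq:remove} for pairs in $A$ say that $\zeta=0$ and determine $\Lambda_{AA}$. When they hold, summing over treks gives
\[
\sigma_{z_ic_j}=d_{z_i}\,\ell_i\cdot p_j,\qquad \sigma_{c_0c_j}=0\qquad(j\ge1).
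\]
Moreover, the $(c_j,c_j)$ entry of $(I-\Lambda)^T\Sigma=\Omega(I-\Lambda)^{-1}$ is then $\omega_{c_jc_j}+\omega_{u_jc_j}\lambda_{u_ju'_j}\lambda_{u'_jc_j}=s_j$. Let $\lambda_j$ be the coefficient of $c_j\to b_j$. The remaining equations \eqref{eq:remove} belong to the pairs \eqref{eq:missing}, and they become
\begin{align}
\sigma_{z_ib_j}&=\lambda_j\,d_{z_i}\,\ell_i\cdot p_j &&\text{for }(i,j)\in J,\label{eq:e1}\\
t_j&=\lambda_js_j &&\text{for }j\ge0,\label{eq:e2}\\
\sigma_{b_0b_j}&=\lambda_0\sigma_{c_0b_j}+\lambda_j\sigma_{c_jb_0} &&\text{for }j\ge1.\label{eq:e3}
\end{align}
There is no term in $\lambda_0\lambda_j$ in \eqref{eq:e3}, because $\sigma_{c_0c_j}=0$.

\emph{A common coefficient.} Require $\sigma_{c_0b_j}\ne0$ and $\sigma_{c_jb_0}\ne0$ for $j\ge1$, and put $\lambda=\lambda_0$. Then \eqref{eq:e3} says that $\lambda_j=\nu_j+\nu'_j\lambda$, where
\[
\nu_0=0,\quad\nu'_0=1,\qquad \nu_j=\frac{\sigma_{b_0b_j}}{\sigma_{c_jb_0}},\quad \nu'_j=-\frac{\sigma_{c_0b_j}}{\sigma_{c_jb_0}}\qquad(j\ge1).
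\]
Replace $\sigma_{z_ib_j}$, for $(i,j)\in J$, and $t_j$ by
\[
Y_{ij}=\frac{\sigma_{z_ib_j}/d_{z_i}-\nu_j\,\ell_i\cdot p_j}{\nu'_j},\qquad T_j=\frac{t_j-\nu_js_j}{\nu'_j}.
\]
Equations \eqref{eq:e1}--\eqref{eq:e3} are solvable over $K$ if and only if a single $\lambda\in K$ satisfies $Y_{ij}=\lambda\,\ell_i\cdot p_j$ for all $(i,j)\in J$ and $T_j=\lambda s_j$ for all $j$.

\emph{Arithmetic.} Restrict $(\ell,p)$ to the open set of Lemma \ref{lem:staudt}, and replace it by $(x,w,\mu)$. Divide each $Y_{ij}$ by the monomial in $\mu$ attached to its form. Call the results $W_1,\dots,W_{e'}$ and $\tilde y_0,\dots,\tilde y_n$, so that the equations read
\[
W=\lambda w,\qquad \tilde y_i=\lambda F_i(x,w),\qquad T=\lambda s.
\]
Write $F_i(x,w)=f_i(x)+\sum_q a_{iq}(x,w)w_q$, with integer polynomials $a_{iq}$ of degree at most $\deg F_i$. Replace $\tilde y_i$ by $y_i=\tilde y_i-\sum_qa_{iq}(x,w)W_q$. Given $W=\lambda w$, the middle equation is equivalent to $y_i=\lambda f_i(x)$.

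Put $\xi=(w,s)$ and $\eta=(W,T)$, and let $\theta$ list all coordinates other than $x,\xi,y,\eta,\zeta$. This proves (i). The list $\theta$ contains the $\tau_j$ and every coordinate that was required to be non-zero. So the inverse changes of coordinates involve no division at $\theta=(1,\dots,1)$, and the first stage shows that $\psi$ is positive definite at real arguments.

At $\zeta=0$ and $\theta=(1,\dots,1)$, we have $(I-\beta)^{-1}=I+\beta+\beta^2$ and $\Sigma_{AA}^{-1}=(I-\beta)(I-\beta)^T$. Undoing the first three stages therefore expresses $\Sigma$ by explicit integer polynomials of bounded degree in $\ell,p,s,Y,T$. With Lemma \ref{lem:staudt}, this proves (ii). If $\xi=\eta=0$, then $\tilde y=y$ and the entries of $\ell$ and $p$ are values of the program up to sign, which proves (iii).
\end{proof}

In algebraic terms, the closure of the set in (i) is the spectrum of the Rees algebra of the ideal $(f,\xi)$, times a smooth factor. One of its charts is the graph of a rational map. Let
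\[
\Gamma_K(f)=\{(x,y')\in K^m\times K^n:\ f_0(x)\ne0,\ \ y'_i=f_i(x)/f_0(x)\text{ for }1\le i\le n\}.
\]

\begin{cor}\label{cor:chart}
On $\UU\cap\{y_0\ne0\}$ there are coordinates $(x,y',\zeta',\theta')$ in which a matrix over $K$ lies in $\M_K(G)$ if and only if $(x,y')\in\Gamma_K(f)$ and $\zeta'=0$. The matrix $\psi(x,0,(1,y'),0)$ has coordinates $(x,y',0,\theta'_0)$, for a fixed real $\theta'_0$.
\end{cor}

\begin{proof}
Put $y'_i=y_i/y_0$ for $i\geq1$, $\xi'=\xi-\eta f_0(x)/y_0$, $\zeta'=(\zeta,\xi')$ and $\theta'=(\theta,y_0,\eta)$. When $y_0\ne0$, the equation $y_0=\lambda f_0(x)$ holds if and only if $f_0(x)\ne0$ and $\lambda=y_0/f_0(x)$. For this $\lambda$, the other equations of Theorem \ref{thm:normal}(i) say that $y'_i=f_i(x)/f_0(x)$ and $\zeta'=0$.
\end{proof}

\section{Prescribing a Singularity}\label{sec:sing}

The closure of $\Gamma_\C(f)$ is a rational variety, whereas the set $Z$ of Theorem \ref{thm:main} need not even be irreducible. We shall see that this difference disappears in analytic coordinates. Let $c\ge1$ be the codimension of $Z$, and write $Dg$ for the Jacobian matrix of a polynomial map $g$.

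\begin{lem}\label{lem:ci}
There are integer polynomials $g=(g_1,\dots,g_c)$ and $\kappa$, and an integer $m\times c$ matrix $Q$, such that, with $\delta=\det(Dg\,Q)$, the set
\[
Z^\circ=\{x:\ g(x)=0,\ \kappa(x)\delta(x)\ne0\}
\]
is dense in $Z$, and its real points have Euclidean closure $Z_{\rm cen}$.
\end{lem}

\begin{proof}
The vanishing ideal of $Z$ is generated by a list $q$ of integer polynomials. Choose a smooth point of $Z$ on each irreducible component. At these points $Dq$ has rank $c$. Hence $\det(P\,Dq\,Q)$ is non-zero at all of them, for integer matrices $P,Q$ outside a proper algebraic set. Put $g=Pq$.

Near each chosen point, $\{g=0\}$ is a manifold of dimension $m-c$. So every component of $Z$ is a component of $\{g=0\}$. The union $Z'$ of the other components is the closure of $\{g=0\}\setminus Z$. It is defined over $\Q$ and contains no component of $Z$. A general integer combination $\kappa$ of integer generators of its ideal therefore vanishes identically on no component of $Z$.

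It follows that $Z^\circ=Z\setminus\{\kappa\delta=0\}$ is dense in $Z$ and consists of smooth points. The claim about real points follows from (R).
\end{proof}

\begin{lem}\label{lem:newton}
Let $f=(\kappa\delta^2,g_1,\dots,g_c)$ and $x_0\in\R^m$. There is a biholomorphism between neighbourhoods of $(x_0,0)$ in $\C^m\times\C^c$ that fixes this point, commutes with complex conjugation, and locally carries $\Gamma_\C(f)$ onto $Z^\circ\times\C^c$.
\end{lem}

\begin{proof}
Let $\rho=\kappa\delta$, and let $E(x)$ be the adjugate of $Dg(x)Q$. For $u\in\C^c$, consider the Newton step
\[
x'=x-\rho(x)\,Q\,E(x)\,u.
\]
We have $Dg\,QE=\delta I$, $\rho\delta=f_0$ and $\rho^2=\kappa f_0$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
g(x')=g(x)-f_0(x)\,y',\qquad\text{where } y'=u-\kappa(x)R(x,u)
\end{equation}
and $R$ is a polynomial map whose terms all have degree at least two in $u$. As $x'-x$ is divisible by $\rho(x)$, we also have
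\begin{equation}\label{eq:unit}
\rho(x')=\rho(x)\,(1+R'(x,u)),
\end{equation}
for a polynomial $R'$ with $R'(x,0)=0$.

The two polynomial maps $(x,u)\mapsto(x,y')$ and $(x,u)\mapsto(x',u)$ have real coefficients and fix $(x_0,0)$. Their differentials there are block triangular with identity blocks on the diagonal. By the inverse function theorem, $(x,y')\mapsto(x',u)$ is a local biholomorphism that commutes with conjugation. Shrink its domain so that $1+R'\ne0$.

Now $(x,y')\in\Gamma_\C(f)$ if and only if $\rho(x)\ne0$ and $g(x)=f_0(x)y'$. By \eqref{eq:taylor} and \eqref{eq:unit}, this holds if and only if $\rho(x')\ne0$ and $g(x')=0$, that is, $x'\in Z^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $f$ from Lemma \ref{lem:newton}, let $G$ be the graph of Definition \ref{dfn:G} for a program for $f$, and put
\[
\iota(x)=\psi(x,0,(1,0,\dots,0),0).
\]
For real $x$, this is positive definite by Theorem \ref{thm:normal}(ii). Near $\iota(x)$, take the coordinates of Corollary \ref{cor:chart}, and replace $(x,y')$ by $(x',u)$ using Lemma \ref{lem:newton}. The resulting coordinates $(x',(u,\theta'-\theta'_0),\zeta')$ send $\iota(x)$ to $(x,0,0)$, and locally
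\[
\M_\C(G)=Z^\circ\times\C^N\times\{0\},\qquad \M_\R(G)=(Z^\circ\cap\R^m)\times\R^N\times\{0\}.
\]
Near a positive definite matrix, $\M_\R(G)$ coincides with $\M(G)$. Taking Euclidean closures and using Lemma \ref{lem:ci} completes the proof.
\end{proof}

\section{Limitations}\label{sec:lim}

Theorem \ref{thm:main} is about the closures of the model, which are the sets that constraints and likelihood ratios see. If $x$ is a real singular point of $Z$, then $f_0(x)=0$, and $\iota(x)$ is not in $\M(G)$ itself. It can be approached from $\M(G)$ only by letting $\lambda$ diverge. However, $y_0$ is a free coordinate in Corollary \ref{cor:chart}, so the same singularity occurs at $\psi(x,0,(t,0,\dots,0),0)$ for every real $t\ne0$. As $t\to0$, these matrices converge to a point of $\M(G)$. We do not know exactly which singularities occur at points of $\M(G)$.

The change of coordinates in Theorem \ref{thm:main} is analytic. It cannot be birational in general, because the variety of a simple graph is rational.

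Finally, our graphs have many bidirected edges, and the results below are worst-case statements. They leave room for short exact descriptions on smaller classes of graphs.

\section{Usage of the Construction}\label{sec:use}

\subsection{Constraints}

We first bound the degrees of generators of $\II(G)$. A \emph{syzygy} of $f$ is a vector $a$ of polynomials with $\sum_ia_if_i=0$. We use the following result of \citet{mm}, in the homogeneous form of \citet{bast}.
\begin{itemize}
\item[(MM)] For every $k$ there is a list $f$ of $O(k)$ homogeneous polynomials of bounded degree in $O(k)$ variables, each a monomial or a difference of two monomials, whose syzygies are not generated by those with entries of degree less than $2^{2^k}$.
\end{itemize}
The idea of moving such syzygies into a prime ideal by a Rees construction is due to \citet{mp}.

We say that constraints $q_1,\dots,q_M$ \emph{generate $\II(G)$ at $\Sigma_0$} if, for each $q\in\II(G)$, there is a polynomial $H$ with $H(\Sigma_0)\ne0$ and $Hq\in(q_1,\dots,q_M)$. For positive definite $\Sigma_0$, this holds for any set that generates $\II(G)$ after saturation by the principal minors.

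\begin{thm}\label{thm:degree}
There are simple graphs $G_k$ with $O(k)$ vertices, and matrices $\Sigma_k\in\M(G_k)$, such that every set of constraints that generates $\II(G_k)$ at $\Sigma_k$ has a member of degree at least $2^{2^k-O(k)}$.
\end{thm}

\begin{proof}
The list $f$ in (MM) has a program of size $O(k)$. Let $G_k$ be its graph, and let $\Sigma_k=\psi(0,0,0,0)$. This matrix lies in $\M(G_k)$, by Theorem \ref{thm:normal} with $\lambda=0$. Suppose that $q_1,\dots,q_M$ have degree at most $D$ and generate $\II(G_k)$ at $\Sigma_k$.

Let $a^{(j)}(x)$ be the gradient of $q_j\circ\psi$ with respect to $y$ at $(x,0,0,0)$. Its entries have degree at most $2^{O(k)}D$. By Theorem \ref{thm:normal}(i),
\[
q_j(\psi(x,0,\lambda f(x),0))=0\qquad\text{for all $x$ and $\lambda$.}
\]
Hence $q_j\circ\psi$ vanishes at $(x,0,0,0)$, and differentiating at $\lambda=0$ shows that $a^{(j)}$ is a syzygy.

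Let $a$ be any homogeneous syzygy, where entry $i$ is graded with a shift of $\deg f_i$. The regular function $\sum_ia_i(x)y_i$ on $\UU$ vanishes on $\VV(G_k)\cap\UU$. Write it as a fraction whose denominator is non-zero at $\Sigma_k$. As $\VV(G_k)$ is irreducible, the numerator is a constraint. Using the hypothesis and composing with $\psi$, we obtain a polynomial identity
\[
H\cdot\sum_ia_i(x)y_i=\sum_jH_j\cdot(q_j\circ\psi),\qquad H(0,0,0,0)\ne0.
\]
Its gradient with respect to $y$ at $(x,0,0,0)$ is
\[
H(x,0,0,0)\,a=\sum_jH_j(x,0,0,0)\,a^{(j)}.
\]
Comparing the parts of the same degree as $a$, we see that $a$ is generated by the homogeneous parts of the $a^{(j)}$, which are again syzygies. By (MM), $2^{O(k)}D\ge2^{2^k}$.
\end{proof}

For testing, one might ask only for equations with the right zeros. Call a set of constraints \emph{complete} if its positive definite zeros are exactly the positive definite matrices in $\VV(G)$.

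\begin{thm}\label{thm:np}
There are simple graphs $G_k$ with $O(k)$ vertices, constructible in time polynomial in $k$, such that the following hold.
\begin{enumerate}
\item[(i)] Given $G_k$ and a positive definite integer matrix $\Sigma$, it is NP-hard to decide whether $\Sigma\in\VV(G_k)$. The same is true for $\Mc(G_k)$.
\item[(ii)] Every complete set of constraints for $G_k$ has a member of degree $\Omega(2^k)$.
\item[(iii)] Suppose that each $G_k$ has a complete set of constraints, of any cardinality, whose members have programs of size at most a fixed polynomial in $k$. Then the polynomial hierarchy collapses.
\end{enumerate}
\end{thm}

\begin{proof}
Use the variables $a_1,\dots,a_k,x_0,\dots,x_k$ and the polynomials
\[
f_0=x_0^2,\qquad f_i=x_i^2-x_0^2\quad(1\le i\le k),\qquad f_{k+1}=x_0\sum_{i=1}^ka_ix_i.
\]
The obvious program has size $O(k)$, and at $x=0$ each of its values is $0$, $1$ or some $a_i$. Let $G_k$ be its graph, and let $\Sigma(a)=\psi((a,0),0,(1,0,\dots,0),0)$. By Theorem \ref{thm:normal}, this is a polynomial of bounded degree in $a$. It is positive definite for real $a$, and computable in polynomial time for integer $a$.

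For real $a$, Corollary \ref{cor:chart} shows that $\Sigma(a)$ lies in the Euclidean closure of $\M_K(G_k)$ if and only if $((a,0),0)$ lies in that of $\Gamma_K(f)$. We claim that, for either $K$, this is equivalent to
\begin{equation}\label{eq:part}
\textstyle\sum_i\varepsilon_ia_i=0\quad\text{for some }\varepsilon\in\{-1,1\}^k.
\end{equation}
Given $\varepsilon$, take $x=t(1,\varepsilon)$ and let $t\to0$. Conversely, along a sequence in $\Gamma_K(f)$ that converges to $((a,0),0)$, we have $(x_i/x_0)^2\to1$. On a subsequence, $x_i/x_0\to\varepsilon_i\in\{-1,1\}$, and then $f_{k+1}/f_0\to0$ gives \eqref{eq:part}.

Deciding \eqref{eq:part} for integers is the NP-complete problem \textsc{Partition} \citep{karp}, which proves (i).

For (ii), a complete set contains a constraint $q$ that is non-zero at $\Sigma(1,0,\dots,0)$. Then $q(\Sigma(a))$ is a non-zero polynomial in $a$ that vanishes on $2^{k-1}$ distinct real hyperplanes, so its degree is at least $2^{k-1}$.

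For (iii), we follow an argument of \citet{gp} and \citet{bijl}. If an integer vector $a$ fails \eqref{eq:part}, there is a program of polynomial size for some $q$ with $q\circ\phi_{G_k}=0$ and $q(\Sigma(a))\ne0$. If $a$ satisfies \eqref{eq:part}, no such $q$ exists. The map $\phi_{G_k}$ has a program of polynomial size, so both conditions can be checked in randomised polynomial time with bounded error \citep{im}. Hence $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which implies that the hierarchy collapses \citep{bhz}.
\end{proof}

Determinants have programs of polynomial size \citep{berk}. Part (iii) therefore covers the nested determinants of \citet{drw} and the determinantal constraints of \citet{vod}, as long as the total size of the matrices in each constraint is polynomial.

\subsection{Likelihood Ratio Tests}

The \emph{tangent cone} of a set at a point $\Sigma$ consists of the limits of $t_j(\Sigma_j-\Sigma)$, where $t_j>0$ and the $\Sigma_j$ lie in the set and converge to $\Sigma$. A local diffeomorphism acts on tangent cones by its differential.

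Consider the likelihood ratio statistic for $\M(G)$ against all positive definite matrices, from $n$ independent observations of $N(0,\Sigma)$. By continuity of the likelihood, it is also the statistic for the semialgebraic set $\Mc(G)$. For $\Sigma\in\Mc(G)$, it converges in law to the squared distance from a standard Gaussian vector to the tangent cone of $\Mc(G)$ at $\Sigma$, both taken in the Fisher metric \citep{chernoff,drton09}. If that cone is a linear space of codimension $k$, the limit is $\chi^2_k$.

Tangent cones of real algebraic sets can be prescribed \citep{ffw}. The same is true of our models, up to a linear factor and a linear isomorphism, which need not preserve the Fisher metric.

\begin{prop}
Let $S$ be a non-empty subset of the unit sphere of $\R^d$ that is a finite union of sets defined by weak polynomial inequalities with rational coefficients. Let $C=\{tu:t\ge0,\ u\in S\}$. Then there are a simple graph $G$ and a point of $\Mc(G)$ at which the tangent cone is linearly isomorphic to $C\times\R^N$, for some $N$.
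\end{prop}

\begin{proof}
Write $S=\bigcup_a\{u: u\cdot u=1,\ q_{a1}(u)\ge0,\dots,q_{al}(u)\ge0\}$, repeating inequalities so that $l$ does not depend on $a$. The complex varieties
\[
Y_a=\{(\tau,u,v):\ \tau\ne0,\ u\cdot u=1,\ v_b^2=q_{ab}(u)+\tau^2\ne0\text{ for }1\le b\le l\}
\]
are smooth of pure dimension $d$. The map $(\tau,u,v)\mapsto(x,t,v')=(\tau^2u,\tau^3,\tau^3v)$ embeds them over $\Q$, since $\tau=(x\cdot x)/t$. Let $Z$ be the Zariski closure of the union of their images. By (R), $Z_{\rm cen}$ is the closure of the images of their real points.

As such an image approaches the origin, $\tau\to0$, $v$ stays bounded and $q_{ab}(u)\ge-\tau^2$. So every limiting direction is $(u,0,0)$ with $u\in S$. Each of these directions is attained, by fixing $u$ and letting $\tau\to0$. Thus $Z_{\rm cen}$ has tangent cone $C\times\{0\}$ at the origin, and Theorem \ref{thm:main} applies.
\end{proof}

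The usual test at nominal level $\alpha$ rejects when the statistic exceeds the $1-\alpha$ quantile of $\chi^2_{\df(G)}$. It has the right asymptotic level at almost every parameter of a simple graph. Nevertheless, its size can be almost one.

\begin{thm}\label{thm:size}
For all $\alpha,\varepsilon\in(0,1)$, there is a simple graph $G$ for which the usual test at nominal level $\alpha$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\Sigma\in\M(G)}P_\Sigma(\text{the test rejects})\ge1-\varepsilon.
\]
\end{thm}

\begin{proof}
Let $Z=\{x_1^2+x_2^2=x_3^4\}$. All its real points are central. Although $Z$ is a surface, the tangent cone of $Z_{\rm cen}$ at the origin is the $x_3$-axis, and each vector $(0,0,a)$ is the velocity of the curve $t\mapsto(a^2t^2,0,at)$. Let $G_1$ and $\iota$ be given by Theorem \ref{thm:main}, and let $k=\df(G_1)\geq1$. The tangent cone of $\Mc(G_1)$ at $\iota(0)$ is then a linear space of codimension $k+1$, and each of its vectors is the velocity of a curve in $\Mc(G_1)$.

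Let $G_r$ consist of $r$ disjoint copies of $G_1$, with a bidirected edge between any two vertices in different copies. This graph is simple, and $\df(G_r)=rk$. By \eqref{eq:remove}, a positive definite matrix lies in $\M(G_r)$ if and only if its $r$ diagonal blocks lie in $\M(G_1)$. The same holds for the closures. At $\Sigma_0=\diag(\iota(0),\dots,\iota(0))$, the tangent cone of $\Mc(G_r)$ is therefore a linear space of codimension $r(k+1)$.

Under $\Sigma_0$, the rejection probability thus converges to the probability that $\chi^2_{r(k+1)}$ exceeds the $1-\alpha$ quantile of $\chi^2_{rk}$. By the law of large numbers, this is at least $1-\varepsilon$ for large $r$. For each $n$, the rejection probability is continuous in $\Sigma$, so its supremum over $\M(G_r)$ is at least its value at $\Sigma_0$.
\end{proof}

\section{Conclusion}

We studied the matrices at which edge removal breaks down for a simple graph. Theorem \ref{thm:normal} reduces a family of such models to equations in a single edge coefficient, and Theorem \ref{thm:main} shows that this family already has every singularity that the variety of an ADMG can have at a positive definite matrix, up to a smooth factor.

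For the problem of finding all constraints, there is consequently a wide gap between generic and exact descriptions. Edge removal gives a generic description with one equation for each non-adjacent pair. In the worst case, equations that are exact on the positive definite cone need exponential degree, and generators of the ideal need doubly exponential degree. It remains open which singularities occur at finite parameter values, and whether the same behaviour is possible in graphs of bounded degree.

\end{document}
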